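# SHARP SAMPLE COMPLEXITY OF A PROXIMAL STOCHASTIC GRADIENT ALGORITHM WITH ADAPTIVE SAMPLING: THE ROLE OF THE REGULARIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling methods set the sampling size by comparing a sample variance with the squared length of a trial step. A proximal map can remove an outlier from the step while leaving it in the variance. We ask what this costs, and answer the question for the Prox-ASSG algorithm of Zhang and Li as it is actually run. When the gradient noise has $q\ge2$ bounded moments, we determine the worst-case number of gradient evaluations needed for an $\varepsilon$-approximate critical point, up to logarithmic factors. The regularizer enters through a single number. The exponent of $1/\varepsilon$ is $\max\{4,3q/(q-1)\}$ without a regularizer, $4+2/(q-1)$ for a sparsity penalty in fixed dimension, and $4+4/q$ for a non-negativity constraint. Under bounded variance all three equal $6$, and a one-line modification lowers them to the optimal value $4$. With geometric tolerances, the cost can be exponential even on a strongly convex problem.

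**Keywords.** Adaptive sampling; Lower bounds; Non-convex and non-smooth; Proximal stochastic gradient; Sample complexity.

## 1. INTRODUCTION

We consider the finite-sum composite problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x)=\frac1N\sum_{i=1}^Nf_i(x)+h(x),\tag{1.1}$$

with a starting point $x^{(0)}$. Neither $f$ nor $h$ needs to be convex.

**Assumption 1.1.** For some $L,D,\sigma>0$ and $q\in[2,\infty)$:

(A.1) each $f_i$ is differentiable, and $\nabla f$ is $L$-Lipschitz;

(A.2) $h$ is proper, lower semicontinuous and bounded below;

(A.3) $F(x^{(0)})-\inf F\le D$;

(A.4) $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^q\le\sigma^q$ for every $x$.

Zhang and Li [1] proposed Prox-ASSG for (1.1). It computes a trial proximal step from a random sample and compares the sample variance with the length of that step. If the variance is too large, the sample is discarded and the sampling size is raised permanently. Their analysis assumes that the true variance obeys the tested inequality, and it counts gradients along a prescribed growth of the sampling size. This gives complexity $\mathcal O(\varepsilon^{-4-\kappa})$ for small $\kappa>0$, and $\mathcal O(1/\varepsilon)$ for Kurdyka-Łojasiewicz (KL) functions with exponent $1/2$.

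The algorithm, however, chooses its own sampling sizes, and $h$ takes part in the choice. If $h=0$, an isolated outlier enlarges both the variance and the step, so the size grows by a bounded factor. If $h$ is a sparsity penalty, the outlier can be thresholded away, and only the variance grows. This suggests the following question.

*How many gradients does the sampling rule really use, and how does that number depend on the regularizer?*

An iteration never costs more than $2N$ gradients, so we seek bounds that are uniform in $N$.

**Literature review and motivation.** The variance test and the size update go back to Byrd et al. [2]. Related tests were developed for smooth problems [3], and for convex regularizers and constraints [4, 5, 6]. The theory in this line concerns population versions of the tests, a distinction made explicit in [7].

With prescribed sampling sizes, Xu et al. [8] obtained $\mathcal O(\varepsilon^{-4})$ for non-convex $h$. This order is optimal for stochastic gradient oracles of bounded variance [9]. Atenas et al. [10] proved almost sure convergence for a related method along any given non-decreasing, unbounded sequence of sizes.

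Data-dependent costs have been analyzed for other rules. The method in [11] combines sample variances with a deterministic, growing lower bound on the size. In [12] the cost is driven by a random step size. The recent preprint [13] takes sizes from earlier samples and notes that testing the current sample biases the gradient. To our knowledge, no matching complexity bounds are known for the rule of [1], and the effect of $h$ on its cost has not been studied.

TABLE 1. Exponent of $1/\varepsilon$ in the number of gradients needed for an $\varepsilon$-approximate critical point. Logarithms are ignored. Rows 3–5 are matching upper and lower bounds for the best choice of tolerances.

| Method | Regularizer | Exponent | $q=2$ | $q=4$ |
|---|---|---|---|---|
| Prescribed sizes [8] | any | $4$ | $4$ | $4$ |
| Prox-ASSG, assumed growth [1] | any | $4+\kappa$ | $4+\kappa$ | $4+\kappa$ |
| Prox-ASSG as run | $h=0$ | $\max\{4,\frac{3q}{q-1}\}$ | $6$ | $4$ |
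| Prox-ASSG as run | $l_p$ ($0\le p\le1$), SCAD, MCP; fixed $d\ge2$ | $4+\frac2{q-1}$ | $6$ | $14/3$ |
| Prox-ASSG as run | the same with $d\ge\varepsilon^{-4/q}$, or $x\ge0$ | $4+\frac4q$ | $6$ | $5$ |
| Modified rule (Corollary 4.2) | any | $4$ | $4$ | $4$ |

**Contributions.**

- Let $\varrho\in[0,\infty]$ be the largest displacement of the proximal map, divided by the step size. Let $\bar\varrho$ be the point of $[\varepsilon,\varepsilon^{-2/q}]$ nearest to $\varrho$. We prove the complexity bound
$$\varepsilon^{-4}\Big(1+\big(\bar\varrho^{\,q-2}\varepsilon^{-2}\big)^{\frac1{q-1}}\Big),\tag{1.2}$$
up to logarithms, for every $h$ and the whole step-size range of [1]. The proof accounts for the bias of the accepted samples.
- We prove a matching lower bound for every separable concave penalty and for the non-negativity constraint, in every dimension $d\ge2$. It holds for all non-increasing summable tolerances.
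- We show that capping the variance estimate by its running average gives complexity $\widetilde{\mathcal O}(\varepsilon^{-4})$ for every $h$ and $q\ge2$.
- For the geometric tolerances used in [1] on KL functions, we prove a lower bound of order $\min\{N,\exp(c\,\varepsilon^{-q/(2q-2)})\}$.

## 2. NOTATIONS AND PRELIMINARIES

### 2.1. Notations

We write $\partial F$ for the limiting subdifferential and $\mathbb E_k$ for expectation given the history before iteration $k$. The number of component gradients computed in the first $K$ iterations is $T_K$.

Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on $L,D,\sigma,q$ and the parameters of the algorithm, and not on $N,d,h,K,\varepsilon$.

### 2.2. Preliminaries

Let $z_1,\dots,z_N$ be vectors with mean zero and mean square at most $\sigma^2$. Let $\mathcal N$ be a uniformly random set of $b\ge2$ indices, and put

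$$e=\frac1b\sum_{i\in\mathcal N}z_i,\qquad S=\frac1{b-1}\sum_{i\in\mathcal N}\|z_i-e\|^2.$$

The usual formulas for sampling without replacement give

$$\mathbb E\|e\|^2=\Big(\frac1b-\frac1N\Big)\mathbb ES\le\frac{\sigma^2}b,\qquad \mathbb ES\le2\sigma^2.\tag{2.1}$$

For $i\in\mathcal N$, let $R_i=\sum_{j\in\mathcal N\setminus\{i\}}z_j$. Splitting off the $i$-th term of the sample variance gives

$$\frac1b\Big\|z_i-\frac{R_i}{b-1}\Big\|^2\le S\le\frac2b\sum_{j\in\mathcal N}\|z_j\|^2.\tag{2.2}$$

We also use Hoeffding's comparison [14, Theorem 4]: a continuous convex function of a real sample sum has no larger expectation without replacement than with replacement.

**Definition 2.1.** (Absorption radius) Let $\operatorname{prox}_{\alpha h}(y)=\operatorname{argmin}_x\{h(x)+\|x-y\|^2/(2\alpha)\}$. The absorption radius of $h$ is

$$\varrho:=\sup\{\|y-x\|/\alpha:\ y\in\mathbb R^d,\ x\in\operatorname{prox}_{\alpha h}(y)\}.$$

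**Definition 2.2.** (Concave penalty) A concave penalty is a function $h(x)=\sum_j\phi(|x_j|)$, where $\phi:[0,\infty)\to[0,\infty)$ is concave and non-decreasing with $\phi(0)=0$. We allow $\phi\equiv0$ and a jump at $0$.

**Lemma 2.1.** *For a concave penalty, let $\tau=\inf_{t>0}\{t/(2\alpha)+\phi(t)/t\}$. The scalar proximal map equals $\{0\}$ on $(-\alpha\tau,\alpha\tau)$ and moves no point by more than $\alpha\tau$. Hence $\varrho=\tau\sqrt d$.*

*Proof.* Comparing objective values shows that $0$ is a proximal point of $y$ exactly when $|y|\le\alpha\tau$, and is the only one if the inequality is strict. If $x$ is a proximal point of $y$, subadditivity gives, for all $t$,

$$\frac{(y-x)^2}{2\alpha}\le\phi(|x+t|)-\phi(|x|)+\frac{(y-x-t)^2}{2\alpha}\le\phi(|t|)+\frac{(y-x-t)^2}{2\alpha}.$$

So $0$ is a proximal point of $y-x$, and $|y-x|\le\alpha\tau$. □

For example, $\varrho=\sqrt{2\lambda d/\alpha}$ for $\lambda\|x\|_0$, and $\varrho=\lambda\sqrt d$ for $\lambda\|x\|_1$. Every nonzero concave penalty has $0<\tau<\infty$. The indicator of $\mathbb R^d_+$ has $\varrho=\infty$.

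## 3. ALGORITHM

We restate the method of [1], with the sampling size carried from one iteration to the next. We fix a selection of the proximal map and set $\Psi(u)=uN/(N-1+u)$.

> **Algorithm 1** Prox-ASSG
>
> 1: **Input:** $x^{(0)}$, $2\le N^{(0)}<N$, $\alpha,\beta>0$, and tolerances $\{\varepsilon^{(k)}\}$.
>
> 2: **for** $k=0,1,2,\dots$ **do**
>
> 3: Draw a uniform set $\mathcal N^{(k)}$ of $N^{(k)}$ indices. Compute the mean $g$ and the sample variance $S^{(k)}$ of their gradients at $x^{(k)}$. Compute $x^+\in\operatorname{prox}_{\alpha h}(x^{(k)}-\alpha g)$ and $\Delta^{(k)}=\varepsilon^{(k)}+\beta^2\|x^+-x^{(k)}\|^2$.
>
> 4: **if** $S^{(k)}\frac{N-N^{(k)}}{N^{(k)}(N-1)}\le\Delta^{(k)}$, set $N^{(k+1)}=N^{(k)}$.
>
> 5: **else** set $N^{(k+1)}=\min\{N,\max\{\lceil\Psi(S^{(k)}/\Delta^{(k)})\rceil,N^{(k)}+1\}\}$, and recompute $g$ and $x^+$ from a fresh set of that size.
>
> 6: Set $x^{(k+1)}=x^+$.
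>
> 7: **end for**

We call the sample in Step 3 the *trial sample*, and the one in Step 5 the *redrawn sample*. Throughout, the tolerances are non-increasing and summable. They are positive unless stated otherwise. We also assume

$$\alpha(L+2\beta)<1.\tag{3.1}$$

This is the union of the step-size ranges in [1, Lemma 4.3]. It implies $\alpha\beta<1/2$.

### 3.1. Growth of the sampling size $N^{(k)}$

Put $u^{(k)}=S^{(k)}/\Delta^{(k)}$. The test fails exactly when $\Psi(u^{(k)})>N^{(k)}$. Since $\Psi<N$ and $\Psi(u)\le\max\{u,1\}$,

$$N^{(k+1)}=\max\{N^{(k)},\lceil\Psi(u^{(k)})\rceil\},\qquad N^{(K)}\le N^{(0)}+\max_{k<K}u^{(k)}.\tag{3.2}$$

The size is therefore a running maximum, and one atypical sample is paid for in all later iterations. We will show that the resulting excess cost is the factor

$$\Omega_K:=1+\big(K\varrho_K^{\,q-2}\big)^{\frac1{q-1}},\qquad \varrho_K:=\min\big\{\max\{\varrho,K^{-1/2}\},K^{1/q}\big\}.\tag{3.3}$$

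Note that $\Omega_K=1+K^{2/q}$ if $q=2$ or $\varrho\ge K^{1/q}$.

## 4. MAIN RESULTS

Subsection 4.1 bounds the number of iterations, and then bounds their cost from above and below. Subsection 4.2 treats geometric tolerances on KL functions.

### 4.1. Non-convex and non-smooth problems

Conditioning on acceptance biases the sample. The first lemma bounds this effect for an arbitrary acceptance rule, with an error that is linear in the probability of rejection.

**Lemma 4.1.** *In the setting of (2.1), let $V=S\frac{N-b}{b(N-1)}$. Let $A$ be any event determined by $\mathcal N$, and let $\pi=\mathbb P(A^c)$. For each $\eta\in(0,1]$ there is a constant $C_\eta$, depending only on $\eta$, such that*

$$\mathbb E[\|e\|^21_A]\le(1+\eta)\,\mathbb E[V1_A]+C_\eta\,\frac{\pi\sigma^2}b.$$

*Proof.* See Appendix 6.2. □

Let $g^{(k)}$ be the gradient estimate finally used in iteration $k$. Put $e^{(k)}=g^{(k)}-\nabla f(x^{(k)})$ and $d^{(k)}=x^{(k+1)}-x^{(k)}$. The optimality condition of the proximal step and Definition 2.1 give

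$$w^{(k+1)}:=\nabla f(x^{(k+1)})-g^{(k)}-\frac{d^{(k)}}\alpha\in\partial F(x^{(k+1)}),\qquad\|w^{(k+1)}-\nabla f(x^{(k+1)})\|\le\varrho.\tag{4.1}$$

**Theorem 4.1.** *Under Assumption 1.1, for $K\ge2$,*

$$\sum_{k=1}^K\mathbb E\|w^{(k)}\|^2\le C\log\min\{K,N\}.\tag{4.2}$$

*The same holds if Step 5 uses any other rule that raises the size by at least one before redrawing.*

*Proof.* Let $\pi_k$ be the conditional probability of rejection at iteration $k$. Apply Lemma 4.1 to the trial sample and (2.1) to the redrawn sample. Since $V\le\Delta^{(k)}$ on acceptance,

$$\mathbb E_k\|e^{(k)}\|^2\le(1+\eta)\big(\varepsilon^{(k)}+\beta^2\mathbb E_k\|d^{(k)}\|^2\big)+(C_\eta+1)\frac{\sigma^2\pi_k}{N^{(k)}}.\tag{4.3}$$

The sizes of rejected samples are distinct integers in $[2,N]$. Hence

$$\sum_{k<K}\mathbb E\frac{\pi_k}{N^{(k)}}=\mathbb E\sum_{k<K\text{ rejected}}\frac1{N^{(k)}}\le\log\min\{K+1,N\}.\tag{4.4}$$

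As in [1, Lemma 4.2], smoothness, minimality of the proximal point and Young's inequality give

$$F(x^{(k+1)})\le F(x^{(k)})+\frac{\|e^{(k)}\|^2}{2\beta}-\frac12\Big(\frac1\alpha-L-\beta\Big)\|d^{(k)}\|^2.$$

By (3.1), we can fix $\eta$ with $1/\alpha-L-(2+\eta)\beta>0$. Taking expectations and summing with (4.3) and (4.4) bounds $\sum_{k<K}\mathbb E\|d^{(k)}\|^2$ by $C\log\min\{K,N\}$. By (4.3), the same bound holds for $\sum_{k<K}\mathbb E\|e^{(k)}\|^2$. Finally, $\|w^{(k+1)}\|\le(L+1/\alpha)\|d^{(k)}\|+\|e^{(k)}\|$. □

**Theorem 4.2.** *Let Assumption 1.1 hold, let $K\ge2$, and put $\mathcal L=\log(2+K/\varepsilon^{(K)})$. Then*

$$\mathbb E\,T_K\le2K\,\mathbb EN^{(K)}\le C\,\frac{K\,\Omega_K\,\mathcal L^2}{\varepsilon^{(K)}}.$$

*Proof.* The first inequality holds because the sizes do not decrease. For the second, write $z_i=\nabla f_i(x^{(k)})-\nabla f(x^{(k)})$ and $b=N^{(k)}$ at iteration $k$. We use the notation of Subsection 2.2 for the trial sample.

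*Step 1: a bound for every regularizer.* By (2.2) and Jensen's inequality, $\mathbb E_kS^{q/2}\le2^{q/2}\sigma^q$. Thus $\mathbb E\max_{k<K}S^{(k)}\le2\sigma^2K^{2/q}$, and (3.2) gives

$$\mathbb EN^{(K)}\le CK^{2/q}/\varepsilon^{(K)}.\tag{4.5}$$

We may therefore assume $q>2$ and $\varrho<K^{1/q}$, so that $\varrho\le\varrho_K$.

Call $k$ *regular* if $1\le k<K$ and $N^{(k)}\le N/6$. Once the size exceeds $N/6$, it can grow by a factor of at most $6$. Hence

$$N^{(K)}\le6\Big(N^{(0)}+u^{(0)}+\max_{k\text{ regular}}u^{(k)}\Big),\qquad\mathbb Eu^{(0)}\le C.\tag{4.6}$$

All sums and maxima over $k$ below are over regular iterations. Regularity of $k$ is known before iteration $k$.

*Step 2: large outliers tend to double the size.* Put $a_k=\|w^{(k)}\|+\sqrt{\varepsilon^{(k)}}$ and $\gamma=a_k+2\varrho$. By (4.1), the trial point satisfies $\|(x^+-x^{(k)})/\alpha+e\|\le\|w^{(k)}\|+2\varrho$. With $\Delta=\Delta^{(k)}$, it follows that

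$$\sqrt\Delta\le\gamma+\tfrac12\|e\|,\qquad\|e\|\le\gamma+\frac{\sqrt\Delta}{\alpha\beta}.\tag{4.7}$$

Call an index $i$ *large* if $\|z_i\|>50(b\gamma+\sigma\sqrt b)$, and let $\theta_k$ be the fraction of large indices. For $i\in\mathcal N$, put

$$Q_i=\|R_i\|^2+\sum_{j\in\mathcal N\setminus\{i\}}\|z_j\|^2.$$

Given $i\in\mathcal N$, the rest of the sample is a uniform $(b-1)$-set conditioned to avoid $i$. The conditioning event has probability at least $1/2$, so

$$\mathbb E_k[Q_i\mid i\in\mathcal N]\le4b\sigma^2.\tag{4.8}$$

For large $i$, the events $\{i\in\mathcal N,\ Q_i\le9b\sigma^2\}$ are disjoint. By Markov's inequality, their union has probability at least $b\theta_k/2$. On each of them, (2.2) and (4.7) give

$$\sqrt{bS}\ge0.94\|z_i\|,\qquad b\sqrt\Delta\le0.53\|z_i\|.$$

Thus $u^{(k)}\ge3b$, and $\Psi(3b)\ge2b$ because $b\le N/6$. The size doubles at most $\log_2N^{(K)}$ times. By (4.5) and Jensen's inequality,

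$$\mathbb E\sum_kN^{(k)}\theta_k\le2\log_2\mathbb EN^{(K)}\le C\mathcal L.$$

Define $H_k=b^{-1}\sum_{i\in\mathcal N\text{ large}}Q_i$. By (4.8), $\mathbb E_kH_k\le4\sigma^2b\theta_k$, and so

$$\mathbb E\sum_kH_k\le C\mathcal L.\tag{4.9}$$

*Step 3: a pointwise bound.* Let $X=\max_{i\in\mathcal N}\|z_i\|$, and define

$$\mu_k(a)=\min\Big\{\frac{X^2}b,\ ba^2\Big\},\qquad\nu_k=\sum_{i\in\mathcal N}\min\Big\{1,\frac{\|z_i\|^2}{b\sigma^2}\Big\}.$$

We claim that

$$\varepsilon^{(K)}u^{(k)}\le CH_k+C\big(\sigma^2+\mu_k(\gamma)\big)\nu_k.\tag{4.10}$$

Suppose first that the sample contains a large index $i$. From $\|z_i\|\le b\|e\|+\|R_i\|$, (4.7) and $b\gamma\le\|z_i\|/2$, we get $\|z_i\|^2\le C(b^2\Delta+Q_i)$. By (2.2),

$$u^{(k)}\le Cb+CH_k/\varepsilon^{(K)}.$$

In this case $b\varepsilon^{(K)}\le b\gamma^2=\mu_k(\gamma)$ and $\nu_k\ge1$, which proves (4.10).

If the sample contains no large index, then $\|z_i\|^2/b\le C(\sigma^2+\mu_k(\gamma))$ for all $i\in\mathcal N$. Use this for the indices with $\|z_i\|^2>b\sigma^2$. The other indices contribute at most $\sigma^2\nu_k$ to $b^{-1}\sum\|z_i\|^2$. Hence $S\le C(\sigma^2+\mu_k(\gamma))\nu_k$, and (4.10) follows again.

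*Step 4: the maximum over iterations.* For $2<r\le q$,

$$\mu_k(a)^{r-1}\le(X^2/b)^{r/2}(ba^2)^{r/2-1}\le a^{r-2}\,\frac1b\sum_{i\in\mathcal N}\|z_i\|^r.$$

If $a$ is known before iteration $k$, the right side has conditional expectation at most $a^{r-2}\sigma^r$. Taking $a=\varrho$ and $r=q$ gives

$$\big\|\max_k\mu_k(\varrho)\big\|_{L^{q-1}}\le(\sigma^qK\varrho^{q-2})^{\frac1{q-1}}\le C\Omega_K.$$

Now take $a=a_k$ and $r=\min\{q,4\}$. Hölder's inequality and (4.2) give $\mathbb E\sum_ka_k^{r-2}\le CK^{2-r/2}\log K$. Therefore

$$\big\|\max_k\mu_k(a_k)\big\|_{L^{r-1}}\le CK^{\frac{4-r}{2(r-1)}}\log K\le C\Omega_K\log K,$$

where we used $\varrho_K\ge K^{-1/2}$. Since $\mu_k(\gamma)\le8\mu_k(a_k)+8\mu_k(\varrho)$, the last bound also holds for $\max_k\mu_k(\gamma)$.

The summands of $\nu_k$ lie in $[0,1]$ and have population mean at most $1/b$. Hoeffding's comparison gives $\mathbb E_k\exp(\nu_k)\le6$, so $\mathbb P(\max_k\nu_k>t)\le6K\exp(-t)$. Hence $\|\max_k\nu_k\|_{L^s}\le C_s\log K$ for every finite $s$. As $r-1>1$, Hölder's inequality yields

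$$\mathbb E\max_k\big(\sigma^2+\mu_k(\gamma)\big)\nu_k\le C\Omega_K\log^2K.$$

Together with (4.6), (4.9) and (4.10), this proves the theorem. □

The factor $\Omega_K$ cannot be removed. The examples use rare, distant atoms, a device familiar from Bahadur and Savage [15].

**Theorem 4.3.** *Let $d\ge2$, and let $h$ be a concave penalty or the indicator of $\mathbb R^d_+$. The tolerances may vanish. For every $\varepsilon\le c$ there are an integer $K$ with $c\varepsilon^{-2}\le K\le C\varepsilon^{-2}$ and an instance satisfying Assumption 1.1 such that:*

*i. the $f_i$ are convex and differ from one another by linear functions;*

*ii. $\operatorname{dist}(0,\partial F(x^{(k)}))>\varepsilon$ for all $k\le K$, on every run;*

*iii. with probability at least $0.9$, $\ T_K\ge cK^2\Omega_K/\log^{40}K$.*

*Proof.* Put

$$\gamma=2\varepsilon,\qquad K=4\Big\lfloor\frac D{64\alpha\gamma^2}\Big\rfloor,\qquad\Lambda=\log^4K.$$

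Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $h$ and $d$. Monotonicity and summability imply $k\varepsilon^{(k)}\to0$. Hence $\varepsilon^{(k)}\le\gamma^2$ for $k\ge K/4$ when $\varepsilon$ is small.

*Step 1: the instances.* We take $f_i(x)=f(x)+\zeta_i\langle v,x\rangle$ for a unit vector $v$. The scalars $\zeta_i$ follow a symmetric, finitely supported law chosen below. We write $\bar\zeta$ for a sample mean.

Let $h$ be a concave penalty, and put $\ell=\lim_{t\to\infty}\phi(t)/t$. For large $a>0$, define a convex function $\psi$ by

$$\psi'(t)=-\ell-2\gamma+\min\{2\gamma,\ L(t-a-2\alpha\gamma K)_+\}.$$

We use two designs.

- *Visible noise:* $f(x)=\psi(x_1)+\psi(x_2)$, $v=(0,1,0,\dots,0)$, and $x^{(0)}=(a,a,0,\dots,0)$.
- *Hidden noise:* $f(x)=\psi(x_1)$, $v=(0,1,\dots,1)/\sqrt{d-1}$, and $x^{(0)}=(a,0,\dots,0)$.

By Lemma 2.1, a step changes each coordinate by at most $\alpha(\ell+2\gamma+\max|\zeta_i|+\tau)$. Choose $a$ so large that $\phi(a)/a\le\ell+2\gamma$, and that the one-sided derivatives of $\phi$ lie in $[\ell,\ell+\gamma]$ at all points within $K+1$ such steps of $a$. We also require these points to be positive.

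Let $G(t)=\psi(t)+\phi(|t|)$. For $t\le a$, concavity gives $\phi(|t|)\ge t\phi(a)/a$, and hence $G(t)\ge G(a)$. To the right of $a$, the slope of $G$ is at least $-2\gamma$, and it is non-negative beyond $a+2\alpha\gamma K+2\gamma/L$. Thus

$$G(a)-\inf G\le4\gamma^2(\alpha K+1/L)\le D/2,$$

and (A.3) holds.

In the first $K$ iterations, every trial or final step raises $x_1$ by an amount in $[\alpha\gamma,2\alpha\gamma]$. At each of $x^{(0)},\dots,x^{(K)}$, every subgradient of $F$ therefore has first coordinate in $[-2\gamma,-\gamma]$. This proves ii and shows that $\Delta^{(k)}\ge\alpha^2\beta^2\gamma^2$.

In the visible design, the second coordinate moves by at most $\alpha(2\gamma+|\bar\zeta|)$, and the later coordinates stay at zero. So

$$\Delta^{(k)}\le2\gamma^2+(\gamma+|\bar\zeta|/2)^2\qquad(K/4\le k<K).\tag{4.11}$$

In the hidden design, suppose that all sample means so far, including the current one, have modulus less than $\varrho/2$. By Lemma 2.1, coordinates $2,\dots,d$ remain zero. Then

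$$\Delta^{(k)}\le\varepsilon^{(k)}+\gamma^2,\tag{4.12}$$

which also implies (4.11).

For the indicator of $\mathbb R^d_+$, we use only the hidden design. We take $\phi\equiv0$ in the construction and add $(\max|\zeta_i|)\langle v,x\rangle$ to $f$. The projection then keeps coordinates $2,\dots,d$ at zero, and the conclusions above remain valid.

*Step 2: reduction to independent samples.* Given the law, include $\lfloor Np\rfloor$ copies of each nonzero atom of mass $p$, and fill the population with zeros. The mean is zero and the $q$-th moment does not increase.

Since $S^{(k)}$ is bounded above and $\Delta^{(k)}$ is bounded below, the sampling sizes are bounded independently of $N$. Also, for each fixed $u>1$, we have $\lceil\Psi(u)\rceil=\lceil u\rceil$ for large $N$. Only finitely many sequences of sampled values can occur in $K$ iterations. As $N\to\infty$, their probabilities therefore converge to those of the model with independent samples and

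$$N^{(k+1)}=\max\{N^{(k)},\lceil S^{(k)}/\Delta^{(k)}\rceil\}.$$

We work in this model. It suffices to find a law for which $N^{(3K/4)}\ge cK\Omega_K/\Lambda^{10}$ with probability $1-o(1)$, since the last $K/4$ iterations then give iii.

*Step 3: reaching size $cK$.* Use the visible design with $\zeta=\pm\sigma$. For a sample of size $b$, the event $b\bar\zeta^2\le\sigma^2$ has probability at least an absolute constant. Indeed, this probability is positive for each $b$ and has a positive limit by the central limit theorem.

On this event $S\ge\sigma^2$. If also $b\le\sigma^2/(100\gamma^2)$, then (4.11) gives $b\Delta\le\sigma^2/2$, so the size at least doubles. Only $\mathcal O(\log K)$ doublings are needed among the iterations $K/4\le k<K/2$. Thus $N^{(K/2)}\ge cK$ with probability $1-o(1)$.

This settles the case $\Omega_K\le2$, which does not occur for the constraint. It remains to reach size $cK(\Omega_K-1)/\Lambda^{10}$.

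*Step 4: outliers at many scales.* Let $B=2^J$ with $1\le J\le3\log_2K$. Consider the symmetric law with

$$\mathbb P(|\zeta|=12\cdot2^j\gamma)=\frac{\log^2K}{2^jK}\qquad(1\le j\le J),\tag{4.13}$$

and the remaining mass at zero. It satisfies

$$\mathbb E|\zeta|=o(\Lambda\gamma/K),\qquad\mathbb E|\zeta|^q\le C\,\frac{B^{q-1}\gamma^q\log^2K}K.\tag{4.14}$$

Suppose the current size is $b\le B$, and choose $j$ with $2^{j-1}<b\le2^j$. Call the trial sample a *success* if one entry has modulus $12\cdot2^j\gamma$ and the other moduli sum to at most $b\gamma$. By Markov's inequality and (4.14), a success has probability at least $\log^2K/(4K)$.

On a success, put $t=12\cdot2^j\gamma/b\ge12\gamma$. Then $|\bar\zeta|\le t+\gamma$, and (2.2) gives $S\ge b(t-\gamma)^2$. Whenever (4.11) holds,

$$\Delta\le2\gamma^2+(t+3\gamma)^2/4\le(t-\gamma)^2/2,$$

so the size at least doubles. Compare the successes in $K/4\le k<K/2$ with a binomial variable of mean $\frac1{16}\log^2K$, which is much larger than $J$. Outside an event of probability $o(1)$, we obtain

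$$N^{(K/2)}>B\quad\text{on every run on which (4.11) holds.}\tag{4.15}$$

Suppose that $\varrho_K<\Lambda^5\gamma$, which again excludes the constraint. Use the visible design, with $B$ within a factor of $2$ of $(K/(\Lambda\gamma^q))^{1/(q-1)}$. By (4.14), the $q$-th moment is $o(1)$, so (A.4) holds. Moreover,

$$B\ge\frac{(K\gamma^{q-2})^{\frac1{q-1}}}{2\Lambda\gamma^2}\ge\frac{cK(\Omega_K-1)}{\Lambda^6}.$$

So (4.15) settles this case.

*Step 5: one absorbed outlier.* Now suppose that $m:=\varrho_K\ge\Lambda^5\gamma$. Then $m\le\varrho$. Use the hidden design, and let $B$ be the power of two with

$$(K/m^q)^{\frac1{q-1}}<B\le2(K/m^q)^{\frac1{q-1}}.$$

Then $2\le B\le CK^2$ and $Bm^2\ge\Omega_K-1$.

First run the algorithm with the law (4.13). For each trial or redrawn sample, let $M$ be the average modulus of its entries. There are at most $2K$ samples. By (4.14) and Markov's inequality, the sum of all their values $M$ is at most $\Lambda\gamma$ with probability $1-o(1)$. This has three consequences.

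- Every sample mean has modulus less than $\varrho/2$, so (4.12) holds throughout.
- Every sample has $S\le24B\gamma M\le24B\Lambda\gamma^2$, so all sizes are at most $C\Lambda B$.
- Since $S\le2bM^2$, a rejection requires $M\ge\alpha\beta\gamma/2$. So there are at most $C\Lambda$ redrawn samples.

By (4.15), we may also assume $N^{(K/2)}>B$. Condition on such a run.

Mark each sampled entry independently with probability $p=\Lambda/(KB)$. Our final law replaces a marked entry by $\pm Y$, with a fair sign and $Y=Bm/\Lambda^3$. Its $q$-th moment is at most

$$C(\gamma/m)^q\log^2K+C\Lambda^{1-3q}=o(1),$$

so (A.4) holds. The run with this law agrees with the first run until the first sample containing a mark.

Union bounds give the following conditional probabilities.

| Event | Probability at most |
|---|---|
| a mark in a redrawn sample | $C\Lambda^3/K$ |
| a mark in a sample of size at most $B/\Lambda^2$ | $2/\Lambda$ |
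| a mark at an iteration $k\le K/\Lambda^3$ | $C/\Lambda$ |
| two marks in one sample | $C\Lambda^4/K$ |

At least $KB/4$ entries are drawn during $K/2\le k<3K/4$, so the probability that none of them is marked is at most $\exp(-\Lambda/4)$.

Hence, with probability $1-o(1)$, the first mark is alone in a trial sample of size $b\in[B/\Lambda^2,C\Lambda B]$, at an iteration $k\in[K/\Lambda^3,3K/4)$. The mean of this sample has modulus at most

$$Y/b+\Lambda\gamma\le2m/\Lambda<\varrho/2.$$

The outlier is thus absorbed, and (4.12) gives $\Delta^{(k)}\le C\Lambda^3/K$. Since $Y\ge4\Lambda\gamma$, (2.2) gives

$$S^{(k)}\ge\frac{(Y-2\Lambda\gamma)^2}b\ge\frac{cBm^2}{\Lambda^7}.$$

Therefore $N^{(k+1)}\ge cKBm^2/\Lambda^{10}\ge cK(\Omega_K-1)/\Lambda^{10}$. □

**Corollary 4.1.** *Let $\varepsilon^{(k)}=1/((k+1)\log^2(k+2))$, and let $R$ be uniform on $\{1,\dots,K\}$ with $K=\lceil C\varepsilon^{-2}\log(1/\varepsilon)\rceil$. Under Assumption 1.1, for small $\varepsilon$,*

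$$\mathbb E\operatorname{dist}(0,\partial F(x^{(R)}))\le\varepsilon,$$

*and $\mathbb ET_K$ is at most (1.2) times a polylogarithmic factor. For the regularizers of Theorem 4.3, no non-increasing summable tolerance sequence and no choice of output iterate improves (1.2) by more than a polylogarithmic factor.*

*Proof.* The accuracy follows from (4.2) and Jensen's inequality. Multiplying $K$ by $t\ge1$ changes $\Omega_K$ by a factor of at most $t$, and $K^2\Omega_K$ equals (1.2) at $K=\varepsilon^{-2}$. Now apply Theorems 4.2 and 4.3. □

**Remark 4.1.**

i. The cases $\varrho=0$, fixed $\varrho\in(0,\infty)$, and $\varrho\ge c\varepsilon^{-2/q}$ give rows 3–5 of Table 1. Four moments suffice for the optimal exponent when $h=0$. With a fixed nonzero concave penalty, no finite number of moments suffices.

ii. For the tolerances $C(k+1)^{-1-\kappa}$ of [1], the upper bound gains a factor $\varepsilon^{-2\kappa}$, and the lower bound is unchanged.

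iii. For $h=0$ and zero tolerances, Step 4 of Algorithm 1 is the sample norm test of [2] with parameter $\alpha\beta$, so Theorem 4.3 covers that test. For $h=0$ the proof uses only doublings. Limiting each increase to a factor of two therefore still leaves a lower bound with exponent $6$ at $q=2$.

Averaging variance estimates over iterations is a known practical device [16]. Used as a cap, it removes the factor $\Omega_K$.

**Corollary 4.2.** *In Step 5 of Algorithm 1 only, replace $S^{(k)}$ by*

$$\min\Big\{S^{(k)},\ \frac1{k+1}\sum_{j=0}^kS^{(j)}\Big\}.$$

*With the tolerances and output of Corollary 4.1, the expected complexity is $\mathcal O(\varepsilon^{-4}\log^4(1/\varepsilon))$ for every $h$ and every $q\ge2$.*

*Proof.* Each rejection still raises the size by at least one, so Theorem 4.1 applies. The new rule gives

$$N^{(K)}\le N^{(0)}+K+\log^2(K+1)\sum_{j<K}S^{(j)}.$$

By (2.1), $\mathbb ET_K\le CK^2\log^2K$. □

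### 4.2. KL functions

For KL functions, [1] uses geometric tolerances and counts $\mathcal O(1/\varepsilon)$ gradients for an expected objective gap of $\varepsilon$. Expected KL inequalities of the kind used there were recently shown to be unavailable in general [17]. The obstruction below is a different one: it comes from the size update and occurs for a fixed strongly convex function.

**Theorem 4.4.** *Let $\varepsilon^{(k)}=C_0\rho^k$ with $\rho\in(0,1)$, let $\lambda>0$, and consider*

$$f(x)=\frac L2\big((x_1-1)^2+x_2^2\big)-\lambda x_1,\qquad h(x)=\lambda\|x\|_1.$$

*For every small $\varepsilon$ there is an integer $n$ of order $\varepsilon^{-q/(2q-2)}$ with the following property. For every multiple $N$ of $2n$, there are components $f_i$ and a starting point satisfying Assumption 1.1 for which*

$$\mathbb E[F(x^{(k)})-\min F]\le\varepsilon\quad\Longrightarrow\quad\mathbb ET_k\ge\frac1{100}\min\Big\{N,\ \exp\big(c\,\varepsilon^{-\frac q{2q-2}}\big)\Big\}.$$

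*The constants may depend on $\lambda$. For noise bounded by $\sigma$, the statement holds with $q/(2q-2)$ replaced by $1/2$.*

*Proof.* The minimum of $F$ is $0$, attained at $(1,0)$. Put

$$b=N^{(0)},\qquad s=\tfrac14\min\{\lambda,\sigma\},\qquad X=\tfrac14\sigma n^{1/q},\qquad\delta=\frac X{n-1},$$

where $1/q=0$ in the bounded case. Let $n$ be the largest integer for which $\delta^2\ge4L\varepsilon$. It has the stated order.

Take $f_i=f+\langle z_i,\cdot\rangle$. A fraction $1/n$ of the $z_i$ equal $(X,0)$, a fraction $1/(2n)$ equal each of $(-\delta,s)$ and $(-\delta,-s)$, and the rest equal $(-\delta,0)$. Call the last kind *ordinary*. The mean is zero, and for small $\varepsilon$ the $q$-th moment is at most $(\sigma/4)^q+(\sigma/2)^q$. In the bounded case all norms are at most $\sigma$.

Start at $x^{(0)}=(1+\delta/L,0)$, where $F=\delta^2/(2L)\in[2\varepsilon,D]$. A sample of ordinary indices has zero variance and leaves this point fixed.

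Let $K=\lfloor n/(8b)\rfloor$. With probability at least $1-2bK/n\ge3/4$, the first $K$ samples are entirely ordinary. The expected gap therefore exceeds $\varepsilon$ for all $k\le K$.

With probability at least $b/(2n)$, a sample consists of one vector $(-\delta,\pm s)$ and $b-1$ ordinary ones. So the probability that the first non-ordinary sample has this form and occurs at an iteration $j\in[K/2,K)$ is at least

$$\frac34\Big\lfloor\frac K2\Big\rfloor\frac b{2n}\ge\frac1{50}.$$

Since $s/b<\lambda$, the trial step at that iteration is zero. Thus $S^{(j)}=s^2/b$ and $\Delta^{(j)}=\varepsilon^{(j)}$, which gives

$$u^{(j)}\ge\frac{s^2}{bC_0}\,\rho^{-K/2}\ge\exp(cn).$$

Because $\Psi(u)\ge\frac12\min\{u,N\}$, the sample is rejected, and the redrawn sample has at least $\frac12\min\{N,\exp(cn)\}$ elements. □

**Remark 4.2.** For $q=2$, the exponent in Theorem 4.4 is sharp up to a logarithm. Strong convexity gives $F(x^{(k)})-\min F\le\|w^{(k)}\|^2/(2L)$. By (4.2), the expected gap is at most $\varepsilon$ for some $k\le C\varepsilon^{-1}\log(1/\varepsilon)$. By (4.5), the expected cost of reaching it is at most $\exp(C\varepsilon^{-1}\log(1/\varepsilon))$.

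## 5. CONCLUSIONS

Run with its own sample test, Prox-ASSG needs as many iterations as the deterministic proximal gradient method, up to a logarithm. Its worst-case cost is nevertheless larger than that of a prescribed schedule, because the sampling size records the largest variance-to-step ratio ever observed. Formula (1.2) gives the loss in terms of the noise moments and the absorption radius of the regularizer. Capping the variance estimate by its running average removes the loss.

These are worst-case statements: the hard instances depend on $\varepsilon$ and have large $N$. We have not optimized the logarithmic factors. Our upper bounds use the uniform moment condition (A.4), and we leave open whether they extend to the step-dependent variance condition of [1].

## REFERENCES

[1] M. Zhang, S. Li, Convergence analysis of a proximal stochastic gradient algorithm with adaptive sampling for non-convex and non-smooth composite optimization problems, J. Nonlinear Var. Anal. 9 (2025), 569–598.

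[2] R.H. Byrd, G.M. Chin, J. Nocedal, Y. Wu, Sample size selection in optimization methods for machine learning, Math. Program. 134 (2012), 127–155.

[3] R. Bollapragada, R.H. Byrd, J. Nocedal, Adaptive sampling strategies for stochastic optimization, SIAM J. Optim. 28 (2018), 3312–3343.

[4] Y. Xie, R. Bollapragada, R.H. Byrd, J. Nocedal, Constrained and composite optimization via adaptive sampling methods, IMA J. Numer. Anal. 44 (2024), 680–709.

[5] F. Beiser, B. Keith, S. Urbainczyk, B. Wohlmuth, Adaptive sampling strategies for risk-averse stochastic optimization with constraints, IMA J. Numer. Anal. 43 (2023), 3729–3765.

[6] G. Franchini, F. Porta, V. Ruggiero, I. Trombini, A line search based proximal stochastic gradient algorithm with dynamical variance reduction, J. Sci. Comput. 94 (2023), 23.

[7] T.T.-K. Lau, H. Liu, M. Kolar, AdAdaGrad: Adaptive batch size schemes for adaptive gradient methods, 2024, arXiv:2402.11215.

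[8] Y. Xu, R. Jin, T. Yang, Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems, NeurIPS 32 (2019).

[9] Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, N. Srebro, B. Woodworth, Lower bounds for non-convex stochastic optimization, Math. Program. 199 (2023), 165–214.

[10] F. Atenas, A. Jofré, P. Pérez-Aros, D. Torregrosa-Belén, A proximal subgradient method for nonconvex stochastic optimization under the Kurdyka-Łojasiewicz condition, 2026, arXiv:2608.05460.

[11] S. Shashaani, F.S. Hashemi, R. Pasupathy, ASTRO-DF: A class of adaptive sampling trust-region algorithms for derivative-free stochastic optimization, SIAM J. Optim. 28 (2018), 3145–3176.

[12] B. Jin, K. Scheinberg, M. Xie, Sample complexity analysis for adaptive optimization algorithms with stochastic oracles, 2023, arXiv:2303.06838.

[13] A stochastic gradient method with self-piloted sample sizes, preprint, 2026, arXiv:2612.28818.

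[14] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963), 13–30.

[15] R.R. Bahadur, L.J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, Ann. Math. Statist. 27 (1956), 1115–1122.

[16] L. Balles, J. Romero, P. Hennig, Coupling adaptive batch sizes with learning rates, UAI, 2017.

[17] N. Zhang, An inexact Riemannian proximal momentum variance-reduced method: Complexity bounds and KL sequential convergence, 2026, arXiv:2608.16355.

## 6. APPENDIX

For a family of vectors $y=(y_i)_{i\le N}$, write $|y|_r=(N^{-1}\sum_i\|y_i\|^r)^{1/r}$. For two such families, define the symmetric bilinear statistic

$$U(y,w)=\frac1{b(b-1)}\sum_{i,j\in\mathcal N,\ i\ne j}\langle y_i,w_j\rangle.$$

### 6.1. A second-moment bound in finite populations

**Lemma 6.1.** *If $y$ and $w$ have mean zero, then $(\mathbb E\,U(y,w)^2)^{1/2}\le5|y|_2|w|_2/b$.*

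*Proof.* The symmetric matrix $\kappa_{ij}=\frac12(\langle y_i,w_j\rangle+\langle y_j,w_i\rangle)$ has zero row sums. Put

$$P=\sum_{i\ne j}\kappa_{ij}^2,\qquad Q=\sum_i\kappa_{ii}^2,\qquad t=\sum_i\kappa_{ii}.$$

Both $P+Q$ and $t^2$ are at most $N^2|y|_2^2|w|_2^2$. Let $p_r$ be the probability that $r$ given indices all lie in $\mathcal N$, with $p_r=0$ for $r>b$. Then $p_4\le p_3\le p_2\le b^2/N^2$. Grouping terms by their number of distinct indices gives

$$b^2(b-1)^2\,\mathbb EU^2=2Pp_2+4(Q-P)p_3+(t^2+2P-4Q)p_4\le p_2(4P+4Q+t^2).$$

The right side is at most $5b^2|y|_2^2|w|_2^2$, and $b-1\ge b/2$. □

### 6.2. Proof of Lemma 4.1

Here $C$ denotes an absolute constant. Note that $(1/b-1/N)S\le V$.

If $b>N/2$, then $S\le N\sigma^2/(b-1)\le4\sigma^2$ for every sample. By (2.1), $\mathbb E\|e\|^2\le\mathbb E[V1_A]+4\pi\sigma^2/b$, as required. So let $b\le N/2$. Since $\mathbb E\|e\|^2\le\sigma^2/b$, we may also assume that $\pi$ is below a small threshold depending on $\eta$. In particular, $\pi\le1/32$.

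We have $U(z,z)=\|e\|^2-S/b$, and $U(z,z)+S/N$ has mean zero by (2.1). Hence

$$\mathbb E[(\|e\|^2-V)1_A]\le-\mathbb E[(U(z,z)+S/N)1_{A^c}]\le\mathbb E[|U(z,z)|1_{A^c}].\tag{6.1}$$

Put $s^2=\mathbb E[S1_A]$. Then $s^2\le2\sigma^2$ and $s^2/b\le2\,\mathbb E[V1_A]$.

*Few indices are likely to cause rejection.* Let

$$O=\{i:\mathbb P(A^c\mid i\in\mathcal N)\ge1/4\},\qquad\theta=|O|/N,\qquad n=|\mathcal N\cap O|.$$

Then $\mathbb E[n1_{A^c}]\ge b\theta/4$ and $\mathbb En^2\le b\theta+b^2\theta^2$. The Cauchy-Schwarz inequality gives $b\theta\le16\pi(1+b\theta)$, so

$$\theta\le32\pi/b.\tag{6.2}$$

*The other indices are concentrated.* Let $(I,J)$ be a uniform ordered pair of distinct elements of $\mathcal N$. Then

$$\mathbb E[\|z_I-z_J\|^21_A]=2s^2,$$

and hence $\mathbb P(\|z_I-z_J\|>3s)\le\pi+2/9<1/2$. So some closed ball of radius $3s$, with center $m$, contains at least $(N+1)/2$ of the $z_i$. In particular, $\|m\|\le3s+\sqrt2\sigma\le6\sigma$.

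Fix $i\notin O$. Given $I=i$, the point $z_J$ lies in this ball with probability at least $1/2$, and $A$ has probability at least $3/4$. Both occur with probability at least $1/4$. Therefore

$$2s^2\ge\frac1{4N}\sum_{i\notin O}(\|z_i-m\|-3s)_+^2,\qquad\text{and so}\qquad\frac1N\sum_{i\notin O}\|z_i-m\|^2\le34s^2.$$

*Splitting the statistic.* Let $y$ and $w$ be the families $(z_i-m)1_{i\notin O}$ and $(z_i-m)1_{i\in O}$, each with its mean subtracted. Then $z=y+w$, and

$$|y|_2\le6s,\qquad|w|_2\le\sigma+6s\le10\sigma,\qquad|w|_1\le2\sqrt\theta\,|z-m|_2\le14\sqrt\theta\,\sigma.$$

Expand $U(z,z)=U(y,y)+2U(y,w)+U(w,w)$. Bound the first two terms on $A^c$ by the Cauchy-Schwarz inequality and Lemma 6.1. For the third, use $\mathbb E|U(w,w)|\le2|w|_1^2$ and (6.2). This gives

$$\mathbb E[|U(z,z)|1_{A^c}]\le\frac Cb\big(\sqrt\pi\,s^2+\sqrt\pi\,s\sigma+\pi\sigma^2\big)\le\frac{\eta s^2}{2b}+C_\eta\frac{\pi\sigma^2}b,$$

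where the last step uses $C\sqrt\pi\le\eta/4$ and Young's inequality. Substituting into (6.1) and using $s^2/b\le2\,\mathbb E[V1_A]$ completes the proof. □
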